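# The Approximation Threshold of Proper Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

With two labels, one can learn a single predictor that competes with a class of benchmarks under every proper loss. Rivkin, Okoroafor, and Kim [ROK26] showed that with $K\ge3$ labels no amount of data suffices. We ask how close a learner can come. Writing proper losses as nonnegative rewards, we seek a $1/\alpha$ fraction of the best benchmark's reward, up to additive error $\varepsilon$, under all of them at once.

The factor $\alpha=K$ requires no data. We prove that **the best factor attainable with unlimited data is exactly $K-1$**, so binary omniprediction is the case $K-1=1$. Smaller factors become attainable when the benchmarks have finite precision or the rewards are Lipschitz. The sample complexity is then a staircase in $\alpha$. For $N$ benchmarks and every non-integer $\alpha\in(1,K)$, it is

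$$
\widetilde\Theta\left(\frac{m^{K-1-\lfloor\alpha\rfloor}+\log N}{\varepsilon}\right)\ \text{at precision }1/m,
\qquad
\widetilde\Theta\left(\varepsilon^{\,1-\frac34(K-\lfloor\alpha\rfloor)}+\frac{\log N}{\sqrt\varepsilon}\right)\ \text{for Lipschitz rewards.}
$$

The upper bounds rest on a rigidity property: every obstruction to the factor $j$ contains $j+1$ robustly independent actions, and at each report a simple classifier can rule out one of them.

## 1 Introduction

Omniprediction [Gop+22] asks for one forecast that serves many decision makers. Each of them best-responds to the forecast and should do as well as with any benchmark in a class $\mathcal H$.

A best-responding decision maker is described by a *proper scoring rule*. With labels $\mathcal Y=\{0,\dots,K-1\}$, this is a map $u:\Delta_K\to[0,1]^K$ satisfying
$$\langle u(a),a\rangle\ge\langle u(a'),a\rangle\qquad(a,a'\in\Delta_K).$$
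Here $u_y(a)$ is the reward for the report $a$ when the label is $y$, so $1-u$ is a proper loss. A possibly randomized predictor $p:\mathcal X\to\Delta_K$ earns $R_u(p)=\mathbb E_{(x,y)\sim\mathcal D}[u_y(p(x))]$.

**Definition 1.1** (Approximate omniprediction). For $\alpha\ge1$ and a class $\mathcal U$ of proper scoring rules, let
$$\mathrm{Reg}_\alpha(p)=\sup_{u\in\mathcal U,\ h\in\mathcal H}\big(R_u(h)-\alpha R_u(p)\big).$$

At $\alpha=1$ this is the usual omniprediction error. For two labels and finite $\mathcal H$, it can be driven to zero over all proper rules [OKK25; GT26]. For three labels it stays above $1/4$, even with two benchmarks [ROK26, Theorem 4.8]. The reason is that a proper rule can break ties between two actions independently at infinitely many reports, and so can encode labels that the learner has never seen.

**Our Question.** *What fraction of the best benchmark's reward can be promised to all decision makers at once, and how many samples does each fraction cost?*

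One guarantee is free. Properness gives $u_y(e_y)\ge u_y(a)$ for every $a$, so reporting a uniformly random vertex of the simplex achieves $\mathrm{Reg}_K\le0$.

### 1.1 Main Results

Let $n_\alpha$ be the number of independent examples needed for $\mathbb E[\mathrm{Reg}_\alpha(p)]\le\varepsilon$, in the worst case over distributions and classes of at most $N$ benchmarks. We fix $K$ and $\alpha$, take $\varepsilon$ sufficiently small, and assume $N\ge K$ unless stated otherwise. The notation $\widetilde\Theta$ hides factors polylogarithmic in $1/\varepsilon$ and in the precision parameter $m$.

**The threshold.** Data improves the free guarantee by exactly one.

**Theorem 1.2** (All proper rules). *For every $K\ge2$,*
$$
n_\alpha=\begin{cases}
\infty & 1\le\alpha<K-1,\\
O\big(\varepsilon^{-O_K(1)}\log N\big) & \alpha=K-1,\\
\widetilde\Theta(\log N/\varepsilon) & K-1<\alpha<K,\\
0&\alpha\ge K.
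\end{cases}
$$
*Moreover, for every $N\ge1$, the minimax value of $\mathbb E[\mathrm{Reg}_1]$ tends to $1-1/\min\{N,K-1\}$ as the sample size grows.*

**Finite precision.** Now suppose that every benchmark reports probabilities that are multiples of $1/m$. The scoring rules remain unrestricted. Each unit of the approximation factor is then worth a factor of $m$ in samples.

**Theorem 1.3** (Precision staircase). *For every non-integer $\alpha\in(1,K)$,*
$$n_\alpha=\widetilde\Theta\big((m^{K-1-\lfloor\alpha\rfloor}+\log N)/\varepsilon\big).$$
*Further, fix $N$ and a non-integer $\theta>0$. With $\lfloor m^\theta\rfloor$ examples, the minimax value of $\mathbb E[\mathrm{Reg}_1]$ tends, as $m\to\infty$, to*
$$1-\frac1{\max\{1,\,K-\lceil\theta\rceil\}}.$$

Thus the ordinary omniprediction error falls through the plateaus $\dots,\frac34,\frac23,\frac12,0$ as the sample grows.

**Lipschitz rules.** Finally, allow arbitrary benchmarks and require each $u_y$ to be $1$-Lipschitz in the Euclidean norm. For $\alpha=1$ and $K\ge4$, [ROK26] places the exponent of $1/\varepsilon$ between $(K+1)/2$ and $K-1$.

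**Theorem 1.4** (Lipschitz staircase). *For every non-integer $\alpha\in(1,K)$,*
$$n_\alpha=\widetilde\Theta\big(\varepsilon^{\,1-\frac34(K-\lfloor\alpha\rfloor)}+\log N/\sqrt\varepsilon\big).$$
*In contrast, $n_1=\Omega(\varepsilon^{-(K-2)})$.*

The last bound improves the known lower bound for $K\ge6$. For $K\ge5$, it shows that any fixed multiplicative slack lowers the exponent, from at least $K-2$ to at most $3K/4-1$.

We do not determine the exact dependence on $\varepsilon$ at integer values of $\alpha$, and we do not address running time.

**Organization of Manuscript.** After an overview and a discussion of earlier work, Section 2 records two facts about Lipschitz rules. Section 3 proves the upper bounds and Section 4 the lower bounds. The appendices prove four auxiliary lemmas.

### 1.2 Technical Overview of Contributions

**The algorithm.** We cannot estimate a benchmark's reward under all proper rules, so we bound it from above. For each rule $u$ and target factor $j$, we build a majorant $\widehat u\ge u$ with a short description. Under every label distribution $q$, it satisfies
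$$\langle\widehat u(a),q\rangle\le(j+O(\gamma))\,\langle u(q),q\rangle,$$
where $\gamma$ is a small slack. It then suffices to learn a predictor that is calibrated and is multiaccurate against the majorants.

To build $\widehat u(a)$, we list candidates for the reward vector $u(a)$ and take coordinatewise maxima. If the inequality fails, the list contains a minimal violating family, which we call an *obstruction*. An obstruction consists of $s\ge j+1$ actions whose rewards on $s$ labels form a well-conditioned simplex. We show that one of these actions can always be excluded by comparing $s$ convex functions, each depending nonlinearly on only $K-s$ coordinates of the report. For $s=K$ the comparison is linear, which explains the threshold $K-1$.

**Lower bounds.** Conversely, $s$ actions can tie on a flat of dimension $K-s$, and hiding labels in the tie-breaking costs the learner a factor $s$. It remains to count the ties that can be broken independently. At precision $1/m$ there are about $m^{K-s}$.

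A hard Lipschitz rule pays about $\varepsilon$ on the tied labels. Smoothness then limits the variation of its other rewards to about $\sqrt\varepsilon$, and breaking a tie takes a margin of $\varepsilon^2$. A convex function of height $H$ has room for $\sqrt{H/\varepsilon^2}$ such margins per dimension. This gives $\varepsilon^{-1/2}$ in one direction of the flat and $\varepsilon^{-3/4}$ in each of the others.

### 1.3 Related Works

**Omniprediction.** The route through calibration and multiaccuracy is due to [Gop+23]. Its multi-class form is developed in [HTY26; ROK26], and [HV25] proves a complexity lower bound for it.

The closest work is [ROK26]. Lemma 4.1 extends its two-way tie argument, which already gives the lower bound $1/2$ in the limit. Our comparison functions are multi-coordinate relatives of the height functions in its covering bound. Liu, Luo, and Ratliff [LLR26] prove online lower bounds by choosing the proper loss after the outcomes, an idea also present in Proposition 4.4. We know of no earlier study of the optimal multiplicative factor for proper omniprediction. An analogous question for density estimation was settled in [BKM19].

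**Tools.** It is classical that a convex function has high-dimensional subdifferentials only on low-dimensional sets [AAC92]. Our staircases are a statistical counterpart of this fact. Ruling out one candidate, instead of identifying the right one, is the viewpoint of list learning [CP23]. We also use defensive forecasting [VTS05], Dudley's polytope approximation argument [Dud74] in Minty's coordinates [Min62], and smooth convex interpolation [THG17].

## 2 Preliminaries

We call the vectors $u(a)$ the *actions* of $u$, and write $v(a)=\langle u(a),a\rangle$ for its convex value function. Adding a fixed vector to $u$ preserves properness. The symbol $\mathbf 1$ denotes an all-ones vector. The constants $c,C>0$ depend only on $K$, and in Section 4 also on $\alpha$. They may change from line to line.

The next two lemmas say that a rule is Lipschitz roughly when distant actions are separated by quadratic margins. Both are proved in Appendix A.

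**Lemma 2.1** (Margins). *Let $u$ be proper with $1$-Lipschitz coordinates, and let $0<t\le1$. If $\|u(a)-u(a')\|_\infty\ge t$, then*
$$\langle u(a)-u(a'),a\rangle\ge c\,t^2/\log(2/t).$$

**Lemma 2.2** (Interpolation). *Let finitely many reports $a_i$ and vectors $w_i\in\mathbb R^K_{\ge0}$ satisfy $\langle w_i-w_{i'},a_i\rangle>\beta\|w_i-w_{i'}\|_2^2$ for all $i\ne i'$, where $\beta>0$. Then there is a proper $u:\Delta_K\to\mathbb R_{\ge0}^K$ with $(1/\beta)$-Lipschitz coordinates and $u(a_i)=w_i$. Each of its actions has the form*
$$\mathbb E[w_I]+\beta\,\mathbb E\|w_I-\mathbb E w_I\|_2^2\,\mathbf 1$$
*for some random index $I$.*

## 3 Upper bounds

### 3.1 Main result

Fix an integer $1\le j\le K-1$ and put $k=K-1-j$. We treat three settings together, with
$$
n_*=\begin{cases}
\log(2N)/\varepsilon&\text{unrestricted, where we require } j=K-1,\\
(m^k+\log(2N))/\varepsilon&\text{precision }1/m,\\
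\varepsilon^{-(3k-1)/4}+\log(2N)/\sqrt\varepsilon&\text{Lipschitz.}
\end{cases}
$$
Fix $0<\varepsilon\le1/2$ and a slack $0<\gamma\le c$. We write $X\lesssim Y$ when $X\le(\gamma^{-1}\log(2m/\varepsilon))^{C}\,Y$, taking $m=1$ outside the precision setting.

**Theorem 3.1.** *In each setting, there is a learner using $\lesssim n_*$ examples whose output satisfies, with probability at least $1-2\varepsilon$,*
$$R_u(h)\le(j+C\gamma)R_u(p)+C\varepsilon\qquad\text{for all }u\in\mathcal U,\ h\in\mathcal H.$$

All the upper bounds in Section 1.1 follow. Take $j=\lfloor\alpha\rfloor$, let $\gamma$ be a small multiple of $\max\{\alpha-j,\varepsilon\}$, and rescale $\varepsilon$. For the statements about ordinary regret, use $\mathrm{Reg}_1\le1-1/j+\mathrm{Reg}_j$ and let $\varepsilon\to0$ last. In Theorem 1.3, the choice $j=\max\{1,K-\lceil\theta\rceil\}$ gives $k<\theta$. In Theorem 1.2, copying a uniformly random benchmark achieves the factor $N$.

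### 3.2 Normalizing the rewards

Set
$$\delta=\gamma^3/(16K^3),\qquad T=\{\varepsilon(1+\delta)^i:i=0,1,\dots\}\cap[0,4].$$
Then $|T|\lesssim1$.

Given a rule, subtract from each coordinate its infimum and call the result $u^\circ$. This removes the same nonnegative amount from every predictor's reward, so it suffices to prove Theorem 3.1 for $u^\circ$. Let $A_0=\min_y\sup_a u^\circ_y(a)$, and let the *floor* $\phi$ be the least element of $T$ that is at least $\gamma A_0$. Thus
$$\max\{\varepsilon,\gamma A_0\}\le\phi\le\varepsilon+2\gamma A_0.\tag{3.1}$$
For the rest of this section, $u$ denotes the normalized rule $u^\circ+\phi\mathbf 1$. Its rewards lie in $[\phi,2]$.

Write $\lceil w\rceil$ for the vector obtained by rounding each coordinate of $w$ up to $T$. Let $\mathcal C=\{\lceil u(a)\rceil:a\in\Delta_K\}$, and let $B$ be the largest coordinate appearing in $\mathcal C$. We call $(\phi,\mathcal C)$ the *profile* of $u$. The logarithm of the number of profiles is $\lesssim1$.

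**Lemma 3.2.** *Some label has $\sup u_y\lesssim\phi$. In the Lipschitz setting, $B\lesssim\sqrt\phi$. In every setting, $B\log(2N)\lesssim\phi n_*$.*

*Proof.* The label $y$ attaining $A_0$ gives the first claim, by (3.1).

For the second, let $A_1$ be the largest reward of $u^\circ$. We may assume $A_1\ge\varepsilon$. Some report $a$ has $\|u(e_y)-u(a)\|_\infty\ge A_1/2$, so Lemma 2.1 gives $A_1^2\lesssim u_y(e_y)-u_y(a)\le A_0\lesssim\phi$.

The third claim follows from $\phi\ge\varepsilon$ and the definition of $n_*$. □

### 3.3 Obstructions are rigid

Consider a family $(b^y)_{y\in S}$ of vectors in $\mathcal C$, indexed by a set of labels $S$. We think of $b^y$ as the action a benchmark would play if it knew that the label was $y$. The advantage of such knowledge is
$$\mathrm{val}=\max\Big\{\sum_{y\in S}q_yb^y_y\ :\ q\in\mathbb R^S_{\ge0},\ \ \langle b^y,q\rangle\le1\text{ for all }y\in S\Big\},$$
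where inner products are taken over $S$.

The family is an *obstruction* if $\mathrm{val}>j+\gamma|S|$ and no proper subfamily satisfies the corresponding inequality. Its *scale* is $A=\max_{y\in S}b^y_y$. Each term $q_yb_y^y$ is at most one, so an obstruction has $|S|\ge j+1$. The number of obstructions is at most $(|T|^K+1)^K\lesssim1$.

**Lemma 3.3** (Rigidity). *Every obstruction has the following properties.*

1. *For all $y,y'\in S$, we have $b^{y'}_y\le b^y_y/\gamma$.*
2. *If $z\in\mathbb R^S$ satisfies $\min_y z_y\le0\le\max_y z_y$, then*
$$\max_{y,y'\in S}\langle b^y-b^{y'},z\rangle\ge\frac{\gamma^2}{2K}\max_{y\in S}b^y_y|z_y|.$$

*Proof.* Both claims and all values are invariant under rescaling coordinates, so assume $b^y_y=1$. Let $P$ be the $S\times S$ matrix with rows $b^y$. Let $q$ be optimal, with value $V=\sum_y q_y\le K$.

By minimality, every feasible vector with a zero coordinate has sum less than $V-\gamma$. Setting one coordinate of $q$ to zero preserves feasibility, so $\gamma<q_y\le1$ for every $y$. The first claim now follows from $Pq\le\mathbf 1$.

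For the second, take $\|z\|_\infty=1$ and suppose the claim fails. Then $\|Pz-\mu\mathbf 1\|_\infty\le\eta$ for some real $\mu$ and some $\eta<\gamma^2/(4K)$. Put $d=z-\mu q$. A coordinate with $\mu z_y\le0$ shows $\|d\|_\infty\ge\gamma|\mu|$. Also $\|d\|_\infty\ge1-|\mu|$, and hence $\|d\|_\infty\ge\gamma/2$. Negating $z$ and $\mu$ if necessary, assume $\sum_y d_y\ge0$.

Consider
$$q^\tau=q+\tau d=(1-\tau\mu)q+\tau z,\qquad\tau\ge0.$$
As long as $q^\tau\ge0$, a coordinate with $z_y\le0$ shows that $1-\tau\mu\ge0$. Therefore $Pq^\tau\le(1+\tau\eta)\mathbf 1$, and each coordinate of $q^\tau$ lies in $[0,1+\tau\eta]$. This gives $\tau\gamma/2\le1+\tau\eta$, so $\tau\le4/\gamma$.

At the largest such $\tau$, some coordinate of $q^\tau$ vanishes. The vector $q^\tau/(1+\tau\eta)$ is then feasible, has a zero coordinate, and has sum at least $V-K\tau\eta>V-\gamma$. This is a contradiction. □

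We need two consequences. Fix an obstruction, put $s=|S|$, and let $U_y$ be the nonempty set of actions of $u$ that round to $b^y$.

**Barycentric coordinates.** By part 2, the map $z\mapsto(\langle b^y,z\rangle)_{y\in S}$ is injective from the sum-zero vectors of $\mathbb R^S$ to $\mathbb R^S/\mathbb R\mathbf 1$, and hence bijective. The restrictions $b^y_S$ are therefore affinely independent modulo $\mathbf 1$. Every $w\in\mathbb R^K$ has a unique representation
$$w_S=\sum_{y\in S}\lambda_y(w)\,b^y_S+\theta(w)\mathbf 1,\qquad\sum_{y\in S}\lambda_y(w)=1,$$
with $\lambda$ and $\theta$ affine in $w$. We claim that
$$\|\lambda(w)-e_y\|_1\le\frac1{4K}\qquad(w\in U_y).\tag{3.2}$$
Given signs $\sigma\in\{\pm1\}^S$, choose a sum-zero $z$ whose image is $\sigma$ modulo $\mathbf 1$. Part 2 gives $b^{y'}_{y'}|z_{y'}|\le4K/\gamma^2$, and part 1 gives $|w_{y'}-b^y_{y'}|\le\delta b^{y'}_{y'}/\gamma$. Thus
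$$\langle\lambda(w)-e_y,\sigma\rangle=\langle w-b^y,z\rangle\le4K^2\delta/\gamma^3=1/(4K).$$

**Separation.** Apply part 2 to the coordinate vector of a label attaining the scale $A$. For each $y$, some $b^{y'}$ differs from $b^y$ by at least $\gamma^2A/(4K)$ in that coordinate. Rounding changes that coordinate by at most $\delta A/\gamma$. So each $y\in S$ has a partner $y'\in S$ with
$$\|w-w'\|_\infty\ge\gamma^2A/(8K)\qquad(w\in U_y,\ w'\in U_{y'}).\tag{3.3}$$

### 3.4 Excluding one action

A map $X:\Delta_K\to S$ is a *valid excluder at $a$* if $u(a)\notin U_{X(a)}$. To construct one, we compare mixtures of actions whose barycentric coordinates are prescribed exactly. For $y\in S$, define
$$\lambda^y=\tfrac12e_y+\tfrac1{2s}\mathbf 1,\qquad F_y=\Big\{w\in\mathrm{conv}\bigcup_{y'\in S}U_{y'}:\lambda(w)=\lambda^y\Big\},\qquad\Gamma_y(a)=\sup_{w\in F_y}\langle w,a\rangle.$$

Each $F_y$ is nonempty. To see this, choose one action from each $U_{y'}$. By (3.2), their barycentric coordinates form the columns of a matrix $I+E$ with $\|E\|_{1\to1}\le1/(4K)$. The weights $(I+E)^{-1}\lambda^y$ sum to one and lie within $1/(4K-1)\le1/(2s)$ of $\lambda^y$, so they are nonnegative.

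Let $\psi_y=v-\Gamma_y$. Properness gives $\psi_y\ge0$.

**Lemma 3.4** (Exclusion). *If $u(a)\in U_y$, then*
$$\psi_y(a)\le\tfrac12\max_{y'\in S}\psi_{y'}(a).$$
*In the Lipschitz setting, this maximum is at least a number $\kappa$, independent of $u$ and $a$, with $\kappa\le A^2\lesssim\kappa$.*

*Proof.* Put $\omega=e_y-\lambda(u(a))+\frac1{2s}\mathbf 1$. Its coordinates are nonnegative by (3.2), and they sum to $1/2$. For any $w^{y'}\in F_{y'}$, the mixture $\frac12u(a)+\sum_{y'}\omega_{y'}w^{y'}$ has barycentric coordinates
$$\tfrac12\lambda(u(a))+\tfrac12\omega+\tfrac1{4s}\mathbf 1=\lambda^y.$$
It therefore belongs to $F_y$. Optimizing over the $w^{y'}$ gives $\psi_y(a)\le\sum_{y'}\omega_{y'}\psi_{y'}(a)$, which proves the first claim.

For the second, let $y'$ be the partner of $y$ in (3.3). By (3.2), each mixture in $F_{y'}$ puts weight at least $1/4$ on $U_{y'}$. Lemma 2.1 then gives $\psi_{y'}(a)\ge ct^2/\log(2/t)$ with $t=\gamma^2A/(8K)$. Finally, $\log(2/t)\lesssim1$ because $A\ge\varepsilon$. □

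Thus *a minimizer of $\Gamma_y(a)$ can be excluded, unless all the $\Gamma_y(a)$ are equal.* These functions have a simple form. With $\widetilde b^y=\sum_{y'}\lambda^y_{y'}b^{y'}_S$,
$$\Gamma_y(a)=\langle\widetilde b^y,a_S\rangle+\sup_{w\in F_y}\Big(\theta(w)\big(1-\|a_{S^c}\|_1\big)+\langle w_{S^c},a_{S^c}\rangle\Big).\tag{3.4}$$
The first term is determined by the obstruction. The second depends on only $K-s\le k$ coordinates of the report.

### 3.5 Counting the excluders

For Lipschitz rules we need an approximation bound for a box with one short side. Its proof is in Appendix B.

**Lemma 3.5** (Thin boxes). *Let $r\ge1$ and $0<\kappa\le\ell\le L$. Let $F\subset\mathbb R^{r+1}$ be a nonempty compact subset of an axis-parallel box with one side of length $\ell$ and $r$ sides of length $L$. There is $F'\subseteq F$ of size*
$$O_r\big((L/\kappa)^{(r-1)/2}(\ell/\kappa)^{1/2}\log(2L/\kappa)\big)$$
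*such that $\max_F\langle w,x\rangle\le\max_{F'}\langle w,x\rangle+r\kappa$ for all $x\in[0,1]^{r+1}$.*

**Lemma 3.6** (Short lists). *Using $\lesssim n_*$ examples, one can assign to each benchmark, profile, and obstruction of scale $A$ a list of maps $\Delta_K\to S$, of logarithmic size $\lesssim\phi n_*/A$, such that the following holds with probability at least $1-\varepsilon$. For every $u$ and $h$, one can choose a map from each corresponding list so that all the chosen maps are valid excluders at $h(x)$, outside a set of contexts of probability at most $\varepsilon$.*

*Proof.* **Finite precision.** Split the grid of reports into at most $(m+1)^k$ slices according to $a_{S^c}$. On one slice, (3.4) says that
$$\Gamma_y(a)-\Gamma_{y'}(a)=\tfrac12\langle b^y-b^{y'},a_S\rangle+\text{constant}.\tag{3.5}$$
By Lemma 3.3, all these differences vanish at no more than one point of the slice. Record a valid label for that point; one exists because the $U_y$ are disjoint and $s\ge2$. Elsewhere, use the least minimizer of $\Gamma_y(a)$.

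On each slice, the resulting map is determined by the recorded label and at most $K^2$ threshold patterns. Each pattern has at most $2(m+1)^K+1$ possibilities. The logarithmic size is therefore $\lesssim m^k\lesssim\phi n_*/A$.

**Unrestricted benchmarks.** Here $S=\mathcal Y$, so the simplex is a single slice. We use the same map and discretize its thresholds.

Draw $n_0$ contexts. For each $h$ and $b,b'\in T^K$, the observed values of $\langle b-b',h(x)\rangle$ divide the line into at most $2n_0+1$ points and open intervals. By the $\varepsilon$-net theorem for intervals [HW87], $O(\eta^{-1}\log(1/(\eta\zeta)))$ samples make every such open interval have probability at most $\eta$, except with probability $\zeta$. Choose
$$\eta=\varepsilon/\big(K^2(|T|^K+1)^K\big),\qquad\zeta=\varepsilon/(N|T|^{2K}).$$
Then $n_0\lesssim n_*$ suffices for all these statistics at once.

Move each threshold in (3.5) to a fixed representative of its piece. Use the recorded label if the resulting comparisons all tie or are inconsistent. A comparison changes only inside one open interval, so all the changes together affect probability at most $\varepsilon$. The logarithmic size is $O(\log(2n_0))\lesssim\log(2N)\lesssim\phi n_*/A$.

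**Lipschitz rules.** By Lemma 3.4, if $u(a)\in U_y$, then $\Gamma_y(a)$ exceeds $\min_{y'}\Gamma_{y'}(a)$ by at least $\kappa/2$. It therefore suffices to approximate each $\Gamma_y$ uniformly within $\kappa/5$ and take a minimizer of the approximations.

Put $r=K-s$. If $r=0$, the second term of (3.4) is one number. The logarithmic size is then $\lesssim1\lesssim\phi n_*/A$, by Lemma 3.2.

If $r\ge1$, that term is a support function of the set $\{(\theta(w),w_{S^c}):w\in F_y\}$. On $F_y$, the coordinate $\theta(w)$ differs by a constant from each $w_{y'}$ with $y'\in S$. Lemma 3.2 therefore places this set in a box with one side $\lesssim\phi$ and all sides $\lesssim\sqrt\phi$. It also gives $\kappa\le B^2\lesssim\phi$.

Apply Lemma 3.5 to the closure of the set, and round the selected points to accuracy $c\kappa$. The description length is
$$\lesssim\Big(\frac{\sqrt\phi}{A^2}\Big)^{(r-1)/2}\Big(\frac{\phi}{A^2}\Big)^{1/2}=\frac{\phi^{(r+1)/4}}{A^r}\le\frac\phi A\,\phi^{-(3r-1)/4}\le\frac{\phi n_*}A,$$
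where we used $A\ge\phi\ge\varepsilon$ and $r\le k$. □

### 3.6 The majorant

Fix a profile and one map $X_O$ for each obstruction $O=(b^y)_{y\in S}$. At a report $a$, say that $O$ *eliminates* the vector $b^{X_O(a)}$. Define
$$\widehat u_y(a)=\max\{b_y:\ b\in\mathcal C,\ \text{no obstruction of scale at least }b_y\text{ eliminates }b\text{ at }a\},$$
where the maximum of the empty set is zero. The restriction on scales ensures that small obstructions, which have long descriptions, never affect large rewards.

**Lemma 3.7.** *Let $u$ be any rule with the given profile.*

1. *If all the excluders are valid at $a$, then $\widehat u(a)\ge u(a)$.*
2. *For all $a,q\in\Delta_K$, we have $\langle\widehat u(a),q\rangle\le(j+C\gamma)v(q)$.*
3. *The set $\{a:\widehat u_y(a)\ge t\}$ depends only on the profile and the excluders of scale at least $t$.*

*Proof.* Valid excluders never eliminate $\lceil u(a)\rceil$, which gives the first claim. The third follows from the definition.

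For the second, choose a maximizer $b^y$ for each label with $\widehat u_y(a)>0$. Suppose this family has value greater than $j+K\gamma$. Then it contains an obstruction $O$. Let $y=X_O(a)$. The scale of $O$ is at least $b^y_y$, and $O$ eliminates $b^y$, contradicting the choice of $b^y$.

The value is therefore at most $j+K\gamma$. Each $b^y$ is a rounded action, so $\langle b^y,q\rangle\le(1+\delta)v(q)$. Substituting the restriction of $q/((1+\delta)v(q))$ into the definition of the value proves the claim. □

### 3.7 The learner

For $q\in\Delta_K$, put $q^+=(1-\varepsilon)q+\varepsilon\mathbf 1/K$. Let $\mathcal P$ be a $\gamma/2$-net of these vectors in the metric $\mathrm{dist}(p,p')=\max_y|\log(p_y/p'_y)|$. We can take $|\mathcal P|\lesssim1$.

Given a base prediction $q$, we report $p\in\mathcal P$ with probability proportional to $(\gamma-\mathrm{dist}(p,q^+))_+$. These probabilities are continuous in $q$. Nonnegativity and properness give
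$$\langle u(q),q^+\rangle\le e^\gamma\langle u(q),p\rangle\le e^\gamma\langle u(p),p\rangle\le e^{2\gamma}\langle u(p),q^+\rangle,$$
and hence
$$v(q)\le e^{2\gamma}\langle u(p),q\rangle+C\varepsilon.\tag{3.6}$$

A *test* is an event $E\subseteq\mathcal X\times\mathcal P$ together with a label $y'$. The following form of defensive forecasting is proved in Appendix B.

**Lemma 3.8.** *Fix finitely many tests with positive weights $\pi$ summing to at most one. From $n$ examples, one can learn a randomized base predictor $q(x)$ such that, with probability at least $1-\varepsilon$, every test has the following property. Each of*
$$\Pr[(x,p)\in E,\ y=y']\qquad\text{and}\qquad\mathbb E[\mathbb 1_E(x,p)\,q_{y'}]$$
*is at most $1+C\gamma$ times the other, plus $C\log(2/(\pi\varepsilon))/(\gamma n)$.*

*Proof of Theorem 3.1.* Build the lists of Lemma 3.6, and apply Lemma 3.8 to $n$ fresh examples.

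Give half the weight uniformly to the calibration tests $(\{p=p_0\},y')$, where $p_0\in\mathcal P$. Give the other half to the tests $(\{\widehat u_{y'}(h(x))\ge t\},y')$. For these, choose uniformly a benchmark, a label, a profile, a level $t\in T$ with $t\le B$, and a listed excluder for each obstruction of scale at least $t$. By Lemmas 3.2, 3.6, and 3.7(3), a test at level $t$ has $\log(2/(\pi\varepsilon))\lesssim\phi n_*/t$.

Fix $u$ and $h$, and take the excluders supplied by Lemma 3.6. Write
$$\widehat u_y=\sum_{t\in T,\ t\le B}(t-t^-)\,\mathbb 1\{\widehat u_y\ge t\},$$
where $t^-$ is the predecessor of $t$ in $T\cup\{0\}$. Summing the test guarantees incurs additive error $\lesssim\phi n_*/n$. For a suitable $n\lesssim n_*$, Lemma 3.7 therefore gives
$$R_u(h)\le\mathbb E[\widehat u_y(h(x))]+2\varepsilon\le(j+C\gamma)\,\mathbb E[v(q)]+C\phi.\tag{3.7}$$

Summing the calibration tests with coefficients $u_{y'}(p_0)$ incurs error $\lesssim B/n\lesssim\phi n_*/n$. Together with (3.6), this gives
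$$\mathbb E[v(q)]\le(1+C\gamma)R_u(p)+C\phi.\tag{3.8}$$

It remains to bound the floor. Some label has $q_y\ge1/K$, so $v(q)\ge\langle u(e_y),q\rangle\ge A_0/K$. Combining this with (3.1) and (3.8) gives $\phi\le\varepsilon+C\gamma(R_{u^\circ}(p)+\phi)$. Since $\gamma\le c$, we get $\phi\le2\varepsilon+C\gamma R_{u^\circ}(p)$. Inequalities (3.7) and (3.8) now yield
$$R_{u^\circ}(h)\le(j+C\gamma)R_{u^\circ}(p)+C\varepsilon.\qquad\square$$

## 4 Lower bounds from multi-way ties

All the bounds in this section remain valid if the learner returns a separate predictor for each scoring rule, trained on the same sample.

### 4.1 Hiding labels in ties

**Lemma 4.1.** *Let $2\le s\le K-1$ and $S=\{0,\dots,s-1\}$. Let $\mathcal Q$ be a set of $sM$ reports, and let $A>0$ and $\eta\ge0$. Suppose that for every coloring $\tau:\mathcal Q\to S$, the class $\mathcal U$ contains a rule with*
$$u_{\tau(a)}(a)\ge A\quad(a\in\mathcal Q),\qquad\sum_{y\in S}u_y(a)\le(1+\eta)A\quad(a\in\Delta_K).$$
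*Let $0<\nu\le1$. If $\nu<1$, suppose also that these rules have $u_{K-1}\equiv0$. Then there are $s$ benchmarks with values in $\mathcal Q$ such that every learner using $n$ examples satisfies, on some distribution,*
$$\mathbb E[\mathrm{Reg}_\alpha]\ge\nu A\Big(1-\frac{\alpha'}s-(1+\alpha')\frac{n\nu}M\Big),\qquad\alpha'=\alpha(1+\eta).$$

*Proof.* Index the reports as $a_{i,r}$, with $i\in[M]$ and $r\in\mathbb Z_s$, and put $h_r(i)=a_{i,r}$. Draw independent uniform $\sigma_i\in S$. Contexts are uniform on $[M]$. At context $i$, the label is $\sigma_i$ with probability $\nu$ and $K-1$ otherwise.

Call $i$ *revealed* if $(i,\sigma_i)$ appears in the sample. The expected fraction of revealed contexts is at most $n\nu/M$.

Draw an independent uniform shift $r_*$. At an unrevealed context, color $a_{i,r}$ by $\sigma_i+r-r_*$ modulo $s$. Use color $0$ at revealed contexts. Under the corresponding rule, $h_{r_*}$ earns at least $\nu A$ at every unrevealed context.

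Given the sample and the coloring, $r_*$ is still uniform, and hence so is each unrevealed $\sigma_i$. The learner therefore earns at most $\nu(1+\eta)A/s$ there in expectation. At a revealed context it earns at most $\nu(1+\eta)A$. Subtract $\alpha$ times its reward from that of $h_{r_*}$, and fix a value of $\sigma$ attaining at least the average. □

**Unrestricted and finite-precision benchmarks.** Take reports on the flat $a_0=\dots=a_{s-1}$. Let $u(a)=e_y$, where $y$ maximizes $a_y$ over $S$, and break ties on $\mathcal Q$ according to $\tau$. This rule is proper and satisfies Lemma 4.1 with $A=1$ and $\eta=0$.

The flat is infinite, so $M$ can be arbitrarily large. With $\nu=1$, the choice $s=K-1$ rules out every $\alpha<K-1$. The choice $s=\min\{N,K-1\}$ gives the limiting error in Theorem 1.2. (When $s=1$, the claim is just $\mathrm{Reg}_1\ge0$.)

At precision $1/m$, the flat contains $\Omega(m^{K-s})$ reports. Taking $\nu=1$ and $s=K-\lceil\theta\rceil$ gives the nonzero plateaus in Theorem 1.3. For $\alpha<K-1$, taking $s=\lfloor\alpha\rfloor+1$ and $\nu=C\varepsilon$ gives
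$$n_\alpha=\Omega(m^{K-1-\lfloor\alpha\rfloor}/\varepsilon)$$
once $m$ exceeds a constant. Proposition 4.3 covers bounded $m$ and the range $\alpha>K-1$.

### 4.2 Lipschitz rules

**Proposition 4.2.** *For Lipschitz rules and $1\le\alpha<K-1$, we have $n_\alpha=\Omega(\varepsilon^{-(3k-1)/4})$, where $k=K-1-\lfloor\alpha\rfloor$.*

*Proof.* Put $s=K-k$, so that $s>\alpha$, and let $A,\eta>0$ be small. Use the indices
$$t\in A^{1/2}\mathbb Z\cap[0,1],\qquad\xi\in(A^{3/4}\mathbb Z\cap[0,1])^{k-1}.$$
There are at least $A^{-(3k-1)/4}$ of them. Let $a_{t,\xi}$ be the report proportional to $(\frac ts\mathbf 1_S,\ \xi,\ 1)$. If its color is $y$, assign it the action
$$w_{t,\xi}=\Big(Ae_y+2\eta At\,\mathbf 1_S,\quad2\sqrt A\,\xi,\quad\sqrt A\,(K-\|\xi\|_2^2)-\eta At^2\Big).$$

All colors earn the same reward at these reports, and the normalizing constant of each report is at most $K$. So for distinct indices,
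$$\langle w_{t,\xi}-w_{t',\xi'},a_{t,\xi}\rangle\ge\frac{\eta A(t-t')^2+\sqrt A\|\xi-\xi'\|_2^2}K\ge\frac\eta{2K}\big(A^2+\sqrt A\|\xi-\xi'\|_2^2\big).$$
On the other hand, $\|w_{t,\xi}-w_{t',\xi'}\|_2^2=O_K(A^2+A\|\xi-\xi'\|_2^2)$.

Lemma 2.2 therefore applies with $\beta$ a small multiple of $\eta$, depending only on $K$. The variance term in that lemma is $O_K(\beta A)$. The resulting rule has $\sum_{y\in S}u_y\le(1+O_K(\eta))A$, and all its rewards are $O_K(\sqrt A)$. Hence $\beta u$ is a $1$-Lipschitz rule with values in $[0,1]^K$.

Choose $\eta$ small in terms of $K$ and $s-\alpha$, and then take $A=C\varepsilon$. Lemma 4.1, with amplitude $\beta A$ and $\nu=1$, gives $n_\alpha=\Omega(A^{-(3k-1)/4})$. □

### 4.3 Dependence on the benchmark class

**Proposition 4.3.** *Let $1\le\alpha<K$ and $N\ge K$. Even for benchmarks that report only vertices, $n_\alpha=\Omega(\log N/\varepsilon)$ for all proper rules, and $n_\alpha=\Omega(\log N/\sqrt\varepsilon)$ for Lipschitz rules.*

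*Proof.* Fix amplitudes $0<b\le A\le1$. Put $w_0=b$ and $w_y=A$ for $y\ge1$. For $r\ge2$, use the weighted pseudospherical rule
$$u_y(p)=w_y\left(\frac{w_yp_y}{\|(w_{y'}p_{y'})_{y'}\|_r}\right)^{r-1}.$$
Hölder's inequality shows that it is proper and that $\sum_yu_y/w_y\le K^{1/r}$. Also $u_y(e_y)=w_y$. The denominator is at least $b/K$, so each coordinate is $(2rKA^2/b)$-Lipschitz.

Take $M=\lfloor\log_KN\rfloor$ equally likely contexts, and let $\mathcal H$ contain all maps from them to the vertices. Fix a large constant $D$, and put $\nu=Db/A$ and $Z=D+K-1$. Independently at each context, draw $\sigma_i=0$ with probability $D/Z$ and each other label with probability $1/Z$. The label at $i$ is $\sigma_i$ with probability $\nu$ and $0$ otherwise. The benchmark $i\mapsto e_{\sigma_i}$ earns $KDb/Z$ on average.

A report independent of $\sigma_i$ earns at most
$$u_0+\frac\nu Z\sum_{y\ge1}u_y\le bK^{1/r}.$$
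Except with probability $n\nu/M$, all sampled labels at $i$ are $0$. On that event, the learner acts as it would on the sample with these labels overwritten by $0$, which is independent of $\sigma_i$. Otherwise it earns at most $(D+1)b$. So, on average over $\sigma$,
$$\mathbb E[\mathrm{Reg}_\alpha]\ge b\Big(\frac{KD}Z-\alpha K^{1/r}-\alpha(D+1)\frac{n\nu}M\Big).$$
For large constants $D$ and $r$, and $b=C\varepsilon$, this forces $n=\Omega(M/\nu)$. Take $A=1$ for the first claim and $A=\sqrt{b/(2rK)}$ for the second. □

### 4.4 The cost of exactness

**Proposition 4.4.** *For Lipschitz rules and two benchmarks, $n_1=\Omega(\varepsilon^{-(K-2)})$.*

*Proof.* For small $\rho$, take $M=\Omega(\rho^{-(K-1)})$ equally likely contexts $x_i\in\Delta_K$ that are $4\rho$-separated and have all coordinates at least $1/(2K)$. Put $d=e_1-e_0$ and $h_\pm(x_i)=x_i\pm\rho d$. These $2M$ reports are $\rho$-separated.

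Let $G(a)=a+(2-\frac12\|a\|_2^2)\mathbf 1$ be the quadratic score, with value function $V(q)=2+\frac12\|q\|_2^2$. Given colors $\tau(a)\in\{-1,0,1\}$ on the benchmark reports, set
$$w_a=G(a)+\tfrac\rho8\tau(a)\big(d-\langle d,a\rangle\mathbf 1\big).$$
For every $q\in\Delta_K$,
$$\langle w_a,q\rangle=V(q)-\tfrac12\|a-q\|_2^2+\tfrac\rho8\tau(a)\langle d,q-a\rangle,\qquad\|w_a-G(q)\|_2\le C(\|a-q\|_2+\rho).$$
Thus $\langle w_{a'}-w_a,a'\rangle\ge\frac14\|a-a'\|_2^2$, and Lemma 2.2 applies with a small constant $\beta$. Bounding its variance by $\mathbb E\|w_I-G(q)\|_2^2$ shows that the resulting rule has $v(q)\le V(q)+C\rho^2$ for all $q$. The rule $\beta u$ belongs to our class.

Draw independent fair signs $\sigma_i$ and $r$. Let the label distribution at $x_i$ be $x_i+\sigma_id/(2K)$. Color $h_\pm(x_i)$ by $\pm r\sigma_i$ if $x_i$ is absent from the sample, and by $0$ otherwise.

At an absent context, $h_r$ earns $V(x_i)-\rho^2+\rho/(8K)$ in expectation under $u$. Given the sample and the coloring, $\sigma_i$ is still fair, so the learner earns at most $V(x_i)+C\rho^2$. Rewards are bounded, and therefore
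$$\mathbb E[\mathrm{Reg}_1]\ge\beta\big(\rho/(8K)-C\rho^2-Cn/M\big).$$
Taking $\rho=C\varepsilon$ forces $n=\Omega(\rho M)=\Omega(\varepsilon^{-(K-2)})$. □

Together with Theorem 3.1, these bounds prove Theorems 1.2–1.4.

## A Deferred proofs from Section 2

Both proofs use the following observation. If $u$ is proper and $u(a)-u(a')=d+\theta\mathbf 1$, then
$$|\theta|\le\|d\|_\infty.\tag{A.1}$$
Indeed, the difference has nonnegative inner product with $a$ and nonpositive inner product with $a'$.

*Proof of Lemma 2.1.* Let $g$ be the orthogonal projection of $u$ onto the sum-zero vectors. It is the gradient of $v$ along the simplex, and it is $\sqrt K$-Lipschitz. By (A.1), $\|g(a)-g(a')\|_2\ge t/2$.

For interior points $b,b'$, mollifying $v$ and integrating its Hessian along the segment gives $g(b)-g(b')=Q(b-b')$ with $0\preceq Q\preceq\sqrt K I$. Hence
$$\|g(b)-g(b')\|_2^2\le\sqrt K\,\langle u(b)-u(b'),b-b'\rangle.$$
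This extends to the boundary by continuity.

Put $a_i=a+2^{-i}(a'-a)$, so that $a_i-a_{i+1}=a_{i+1}-a$. The last inequality and properness at $a_{i+1}$ give
$$\|g(a_i)-g(a_{i+1})\|_2^2\le\sqrt K\,\langle u(a_{i+1})-u(a_i),a\rangle.$$
Choose $I=O(\log(2/t))$ with $\|g(a_I)-g(a)\|_2\le t/4$, and sum over $i<I$. The left side is at least $t^2/(16I)$ by Cauchy–Schwarz. The right side telescopes to at most $\sqrt K\langle u(a)-u(a'),a\rangle$. □

*Proof of Lemma 2.2.* We adapt the mixture constructions of [THG17] and [ROK26, Appendix B.3]. For a probability vector $\omega$, put
$$\mu(\omega)=\sum_i\omega_iw_i,\qquad W(\omega)=\mu(\omega)+\beta\Big(\sum_i\omega_i\|w_i\|_2^2-\|\mu(\omega)\|_2^2\Big)\mathbf 1.$$
Let $\omega_a$ maximize $\langle W(\omega),a\rangle$, and set $u(a)=W(\omega_a)$. This rule is proper by construction.

The variance is at most $\sum_{i'}\omega_{i'}\|w_{i'}-w_i\|_2^2$. By hypothesis, the unique maximizer at $a_i$ therefore puts all its weight on $i$.

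The objective is linear in $\omega$ apart from the term $-\beta\|\mu\|_2^2$. Writing $d=\mu(\omega_a)-\mu(\omega_{a'})$, first-order optimality gives $\langle u(a)-u(a'),a\rangle\ge\beta\|d\|_2^2$. Adding the symmetric inequality yields $2\beta\|d\|_2^2\le\langle d,a-a'\rangle$. By (A.1),
$$\|u(a)-u(a')\|_\infty\le2\|d\|_2\le\|a-a'\|_2/\beta.\qquad\square$$

## B Deferred proofs from Section 3

*Proof of Lemma 3.5.* Let coordinate $0$ be the short one. A point maximizing $w_0$ handles all directions with $\max_{i\ge1}x_i\le\kappa/L$.

Group the other directions by an index $i_*\ge1$ attaining this maximum and by the dyadic $\rho\le1$ with $\rho/2<x_{i_*}\le\rho$. There are $O_r(\log(2L/\kappa))$ groups. Within a group, put $\xi=x/x_{i_*}$ and choose a maximizer $w\in F$ of $\langle w,\xi\rangle$. For $i\ne i_*$, define
$$Z_i=\sigma_i\xi_i+w_i/\sigma_i,\qquad\sigma_0=\sqrt{\ell\rho},\qquad\sigma_i=\sqrt L\ \ (i\ge1).$$
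Then $Z_0$ ranges over an interval of length $3\sqrt{\ell/\rho}$, and each other $Z_i$ over an interval of length $2\sqrt L$. Cut these intervals into pieces of length $\sqrt{\kappa/\rho}$. This makes $O_r((L/\kappa)^{(r-1)/2}(\ell/\kappa)^{1/2})$ cells. Keep one maximizer from each nonempty cell.

If $(w,\xi)$ and $(w',\xi')$ share a cell, then
$$\langle w-w',\xi\rangle\le\langle w-w',\xi-\xi'\rangle\le\frac14\sum_{i\ne i_*}(Z_i-Z_i')^2\le\frac{r\kappa}{4\rho}.$$
The first step uses the optimality of $w'$. The second uses $\xi_{i_*}=\xi'_{i_*}$ and $4st\le(s+t)^2$. Multiplying by $x_{i_*}\le\rho$ finishes the proof. □

*Proof of Lemma 3.8.* For each test, let $f(x,q)$ be the probability that $(x,p)\in E$ when $p$ is drawn from the base prediction $q$. It is continuous in $q$. Create two bettors per test, each with initial capital $\pi/2$. In each round, a bettor's capital is multiplied by $1+Z$, where
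$$Z=\pm\gamma f(x,q)\big(\mathbb 1\{y=y'\}-q_{y'}\big).$$

At context $x$, the change in total capital has the form $\langle\Phi(q),e_y-q\rangle$ for a continuous map $\Phi$. As in [ROK26, Section 3.3], let the prediction $q_i(x)$ for round $i$ be a Brouwer fixed point of $q\mapsto\mathrm{Proj}_{\Delta_K}(q+\Phi(q))$. This makes the change nonpositive for every label. The choice can be made measurably, since $\Phi$ depends on $x$ through finitely many bits. Total capital never exceeds one, so every bettor has $\prod_i(1+Z_i)\le2/\pi$.

Let $\mathbb E_i$ denote expectation over example $i$ given the past. Since $(1+Z)^{-1}\le1-Z+2Z^2$ for $|Z|\le1/2$, the partial products of
$$\prod_i\frac{\exp(\mathbb E_iZ_i-2\mathbb E_iZ_i^2)}{1+Z_i}$$
form a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ the full product is at most $2/(\pi\varepsilon)$ for every bettor. Hence
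$$\sum_i\big(\mathbb E_iZ_i-2\mathbb E_iZ_i^2\big)\le2\log(2/(\pi\varepsilon)).$$

Output $q_i(x)$ for a uniformly random round $i$. Let $P_1$ and $P_2$ be the two quantities in the lemma. Using $Z^2\le\gamma^2f\cdot(\mathbb 1\{y=y'\}+q_{y'})$ for both signs, we obtain
$$|P_1-P_2|\le2\gamma(P_1+P_2)+\frac{2\log(2/(\pi\varepsilon))}{\gamma n}.$$
Rearranging proves the lemma. □
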